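\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\rav}{\stackrel{\triangle}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tu}{\tilde{u}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\tJ}{\tilde{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bo}{\hfill$\Box$\medskip}

\begin{document}
\title{On the sharp integrability threshold in the transversality condition for overtaking optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study overtaking optimal processes in infinite-horizon control problems in $\R^m$ with a free right end and data that are smooth in the state. It is known that, if the gradients of the truncated payoffs are uniformly bounded near the optimal initial state, then the Pontryagin Maximum Principle has a co-state arc given by a limit of these gradients. We prove that a bound in $L^p$ with $p>m-1$, along one sequence of horizons, is enough, provided that abnormal multipliers are admitted. For $0<p\le m-1$ this is false. If the payoff increments must also vanish at the approximating points, the threshold is $p=m$. In both cases we find all nondecreasing functions $\Phi(s)$ that can replace $s^p$, and we show that no such integral bound implies normality. The main tool is a maximum principle that requires equicontinuity of the payoffs only on a sequence of shrinking spheres.
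\end{abstract}

\section*{Introduction.}

The infinite-horizon Pontryagin Maximum Principle (PMP) of Halkin \cite{Halkin} has no boundary condition at infinity. Under suitable asymptotic assumptions, the missing condition is a Cauchy-type formula for the co-state arc \cite{AK,AV}. Khlopin \cite[Theorem~1]{K17} (see also \cite{K18}) found a condition that needs less. If the gradients of the truncated payoffs are uniformly bounded near the initial state of an overtaking optimal process, then some co-state arc starts at minus a partial limit of these gradients.

The closest later work is \cite{K23}. There the bound is removed, even for weakly overtaking optimality, but the set of partial limits is replaced by its convex hull \cite[Corollary~4.3]{K23}. The condition without the convex hull is obtained there when the pointwise limit of the payoff increments equals their epigraphical lower limit on a whole neighborhood of the initial state \cite[Theorem~4.6]{K23}. It is also known for the uniformly overtaking criteria \cite{K15}.

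In this paper we determine exactly which bounds on the integral of a nondecreasing function of the gradient's norm yield the condition without the convex hull. The answer is Calder\'on's condition \cite{Cal} in dimension $m-1$; for powers it reads $p>m-1$. Such a bound does not make the payoffs equicontinuous, and their pointwise and epigraphical limits may differ. For the refined (``exact'') form of the condition the answer is Calder\'on's condition in dimension $m$. Its sufficiency is, in essence, the embedding theorem combined with \cite[Theorem~4.6, Remarks~5, 6]{K23}. The new results are the maximum principle with assumptions on spheres, the threshold $m-1$, and the sharpness of both thresholds.

Several tools are borrowed. Restriction to almost every sphere is a standard device for Sobolev mappings and monotone functions; see \cite{KRSS,Man}. Finite families of needle variations are classical and are also the basis of the reduction in \cite{K23}. Decoupling by a quadratic penalty is a standard method of variational analysis \cite{BZ}.

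\section{Preliminaries.}

Put $\T\rav[0,\infty)$ and $\X\rav\R^m$. We deal with the problem
\begin{equation}\label{P}
 l(x(0))+\int_0^\infty f_0(t,x,u)\,dt\to\min,\qquad
 \dot x=f(t,x,u),\quad u\in U,\quad x(0)\in\CC .
\end{equation}
The set of controls is $\UU\rav L^\infty_{loc}(\T,U)$; we use Borel representatives. Our standing assumptions are those of \cite{K17}, with the measurability and summability requirements made explicit:
\begin{itemize}
\item $\CC\subset\X$ is closed, $U$ is a Borel subset of a finite-dimensional space, and $l$ is locally Lipschitz continuous;
\item $f$ and $f_0$ are Borel functions, continuously differentiable in $x$;
\item for each $u\in\UU$ and each ball in $\X$, a locally summable function of $t$ is both a bound and a Lipschitz constant on this ball for $f(t,\cdot,u(t))$, $f_0(t,\cdot,u(t))$, and their derivatives;
\item for each $u\in\UU$, the ratio $\|f(t,x,u(t))\|/(1+\|x\|)$ is bounded by a locally summable function of $t$.
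\end{itemize}
A pair $(x,u)$ is an admissible process if $u\in\UU$, $x$ is a corresponding trajectory, and $x(0)\in\CC$.

\begin{definition}
An admissible process $(\tx,\tu)$ is overtaking optimal if every admissible process $(x,u)$ satisfies
\[
 l(x(0))-l(\tx(0))+\liminf_{T\to\infty}\int_0^T\big[f_0(t,x(t),u(t))-f_0(t,\tx(t),\tu(t))\big]dt\ge0 .
\]
\end{definition}

Fix such a process. Let $\ty(\xi;\cdot)$ be the trajectory generated by $\tu$ from $\xi\in\X$ at time $0$, and let $A(\xi;t)$ be its derivative in $\xi$, an invertible matrix. Set
\begin{gather*}
 \tJ(\xi;T)\rav\int_0^T f_0(t,\ty(\xi;t),\tu(t))\,dt,\\
 g(\xi;T)\rav\tJ(\xi;T)-\tJ(\tx(0);T),\qquad
 J_*(\xi)\rav\liminf_{T\to\infty}g(\xi;T)\in[-\infty,\infty].
\end{gather*}
The symbol $\nabla$ denotes the gradient in the state variable, and $|E|$ is the Lebesgue measure of a set $E$.

We write $\partial l$ for the limiting subdifferential and $N^\CC$ for the limiting normal cone. We need the following facts \cite[Chapters 6, 8--10]{RW}. Both maps have closed graphs, and $\partial l$ is locally bounded with nonempty values. If $b$ is a local minimizer on $\CC$ of a sum of locally Lipschitz functions $l_1+l_2$, then $0\in\partial l_1(b)+\partial l_2(b)+N^\CC(b)$.

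\section{The Pontryagin Maximum Principle and its limiting solutions}

With $H(x,\psi,u,\lambda,t)\rav\psi f(t,x,u)-\lambda f_0(t,x,u)$, the relations of the PMP for $(\tx,\tu)$ are
\begin{align}
 -\dot\psi(t)&=\frac{\partial H}{\partial x}(\tx(t),\psi(t),\tu(t),\lambda,t),\label{adj}\\
 \sup_{v\in U}H(\tx(t),\psi(t),v,\lambda,t)&=H(\tx(t),\psi(t),\tu(t),\lambda,t)\label{max}
\end{align}
for almost all $t$, together with
\begin{equation}\label{left}
 \psi(0)\in\lambda\,\partial l(\tx(0))+N^\CC(\tx(0)).
\end{equation}
A solution always means a pair $(\psi,\lambda)$ with $\lambda\ge0$ and $(\psi(0),\lambda)\ne0$. It is normal if $\lambda>0$. Differentiating $\psi A$ shows that every solution of \eqref{adj} obeys the Cauchy formula
\begin{equation}\label{cauchy}
 \psi(t)A(\tx(0);t)=\psi(0)+\lambda\nabla\tJ(\tx(0);t).
\end{equation}

The following transversality condition comes from \cite{K15,K17}.

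\begin{definition}
Let $t_n\to\infty$. A solution $(\psi,\lambda)$ of \eqref{adj} is limiting along $(t_n)$ if there are $\xi_i\to\tx(0)$, $n_i\to\infty$, and positive $\lambda_i\to\lambda$ such that
\[
 \lambda_i\nabla\tJ(\xi_i;t_{n_i})\to-\psi(0).
\]
It is exact limiting along $(t_n)$ if these sequences can be chosen so that, in addition, $g(\xi_i;t_{n_i})\to0$. If $(t_n)$ is not specified, any sequence is allowed.
\end{definition}

Theorem~1 of \cite{K17} provides a normal exact limiting solution of \eqref{adj}--\eqref{left} when $\nabla\tJ(\xi;T)$ is bounded uniformly in $T$ on bounded sets of $\xi$. We replace this assumption by
\begin{equation}\label{int}
 \sup_{n}\int_\Xi\Phi\big(\|\nabla\tJ(\xi;t_n)\|\big)\,d\xi<\infty .
\end{equation}
Here and below, $\Phi:[0,\infty)\to[0,\infty)$ is nondecreasing and $\Phi(1)>0$. No convexity is required. Consider the conditions
\begin{align*}
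 (C_1)&:\quad \lim_{s\to\infty}\Phi(s)/s=\infty,\\
 (C_k)&:\quad \int_1^\infty\Big(\frac{s}{\Phi(s)}\Big)^{1/(k-1)}ds<\infty\qquad(k\ge2),
\end{align*}
and let $(C_0)$ hold for every $\Phi$. For $\Phi(s)=s^p$ with $p>0$, condition $(C_k)$ means $p>k$. For $k\ge2$, put
\begin{equation}\label{ai}
 a_i\rav\big(2^{ik}/\Phi(2^i)\big)^{1/(k-1)},\qquad i=0,1,\dots
\end{equation}
The part of the integral over $[2^i,2^{i+1}]$ lies between $a_{i+1}/4$ and $2a_i$. Thus $(C_k)$ is equivalent to $\sum_i a_i<\infty$.

\section{The main results}

\begin{theorem}\label{T1}
Let $(\tx,\tu)$ be overtaking optimal for \eqref{P}. Let $t_n\to\infty$, and let $S_j$ be spheres centered at $\tx(0)$ with positive radii $r_j\downarrow0$.

{\rm(a)} Suppose that, for each $j$, the restrictions of the functions $\tJ(\cdot;t_n)$, $n\in\mathbb N$, to $S_j$ are equicontinuous. Then \eqref{adj}--\eqref{left} has a solution that is limiting along $(t_n)$.

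{\rm(b)} Suppose instead that
\begin{equation}\label{lsc}
 \liminf_{n\to\infty,\ S_j\ni\eta\to\xi}g(\eta;t_n)\ge J_*(\xi)\qquad\forall j,\ \forall\xi\in S_j,
\end{equation}
and that $\liminf_{n\to\infty,\,\eta\to\tx(0)}g(\eta;t_n)\ge0$. Then \eqref{adj}--\eqref{left} has a solution that is exact limiting along $(t_n)$.
\end{theorem}

Part (a) assumes nothing between the spheres and no uniformity in $j$. Part (b) needs the comparison of pointwise and epigraphical limits only along the spheres and at their center, whereas \cite[Theorem~4.6]{K23} assumes it on a neighborhood.

\begin{theorem}\label{T2}
Let $(\tx,\tu)$ be overtaking optimal for \eqref{P}, and let \eqref{int} hold for some open neighborhood $\Xi$ of $\tx(0)$ and some $t_n\to\infty$.

{\rm(a)} If $\Phi$ satisfies $(C_{m-1})$, then \eqref{adj}--\eqref{left} has a solution that is limiting along $(t_n)$.

{\rm(b)} If $\Phi$ satisfies $(C_m)$, then it has a solution that is exact limiting along $(t_n)$.
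\end{theorem}

\begin{theorem}\label{T3}
Let $m\ge1$ and $\Phi$ be given, and let $\Xi$ be the open unit ball. In each of the cases below there is a problem \eqref{P} with $\CC=\{0\}$, $l=0$, and compact convex $U$ with the following properties. The cost integral converges for every admissible process, the process $(\tx,\tu)\equiv0$ is overtaking optimal,
\[
 \sup_{T>0}\int_\Xi\Phi\big(\|\nabla\tJ(\xi;T)\|\big)\,d\xi<\infty,
\]
and system \eqref{adj}--\eqref{max} has

{\rm(a)} no limiting solution, if $(C_{m-1})$ fails;

{\rm(b)} no exact limiting solution, if $(C_m)$ fails;

{\rm(c)} no normal solution, for arbitrary $\Phi$.
\end{theorem}

So the conditions on $\Phi$ in Theorem~\ref{T2} are necessary and sufficient. In particular, a bound on the gradients in $L^p$, $0<p\le\infty$, guarantees
\begin{center}
\begin{tabular}{ll}
a limiting solution & if and only if $p>m-1$,\\
an exact limiting solution & if and only if $p>m$,\\
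a normal exact limiting solution & if and only if $p=\infty$.
\end{tabular}
\end{center}
Indeed, when the gradients are bounded, a limiting solution with $\lambda=0$ would have $\psi(0)=0$. Hence Theorem~\ref{T2}(b) contains \cite[Theorem~1]{K17}. For $m\ge2$ and $\beta\ge0$, the function $s^{m-1}\log^\beta(e+s)$ guarantees a limiting solution exactly when $\beta>m-2$.

Take $\Phi(s)=s^m$ in Theorem~\ref{T3}(b). The resulting problem is covered by Theorem~\ref{T2}(a) but has no exact limiting solution. It therefore satisfies the assumptions of none of \cite[Theorem~1]{K17}, \cite[Theorem~4.6]{K23}, and \cite[Proposition~2.1]{K15}.

Unbounded gradients with bounded integrals already occur at a repelling equilibrium. Suppose that $\tx\equiv0$, $f(t,x,\tu(t))=x$, and $f_0(t,x,\tu(t))=e^{-\nu t}\varphi(x)$, where $\nu<1$, $\varphi\in C_c^\infty(\X)$, and $\nabla\varphi(0)\ne0$. Then
\[
 \nabla\tJ(\xi;T)=\int_0^Te^{(1-\nu)t}\nabla\varphi(e^t\xi)\,dt
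\]
is unbounded at $\xi=0$, while its norm is at most ${\rm const}\cdot\|\xi\|^{\nu-1}$ for $\xi\ne0$. Theorem~\ref{T2}(b) applies for $0<\nu<1$, and Theorem~\ref{T2}(a) applies in the undiscounted case $\nu=0$.

Theorems~\ref{T1} and~\ref{T2} are proved in Section~\ref{proofs}. We now construct the examples that prove Theorem~\ref{T3}.

\medskip\noindent{\bf Cut-off functions.}
Let $k\ge1$ and let $(C_k)$ fail. For every $n\ge1$ there are a finite set $I\subset\{n,n+1,\dots\}$ and numbers $\rho_i>0$ such that
\[
 \sum_{i\in I}2^i\rho_i=1,\qquad \sum_{i\in I}\Phi(2^i)\rho_i^k\le C,
\]
with $C$ independent of $n$. For $k=1$, monotonicity gives $\liminf_i2^{-i}\Phi(2^i)<\infty$, so one suitable index with $\rho_i=2^{-i}$ will do. For $k\ge2$, choose $I$ with $a\rav\sum_{i\in I}a_i\ge1$ and put $\rho_i\rav2^{-i}a_i/a$. By \eqref{ai}, the second sum is then $a^{1-k}\le1$.

Fix $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le2$ and $\int\phi=1$, and set
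\[
 \chi_n(r)\rav\sum_{i\in I}2^i\int_r^\infty\phi(r'/\rho_i)\,dr' .
\]
This function is smooth and nonincreasing. It equals $1$ near $0$ and vanishes for $r\ge2^{-n}$, since $\rho_i\le2^{-i}$. If $\chi_n'(r)\ne0$ and $i$ is the largest index with $r<\rho_i$, then $|\chi_n'(r)|\le4\cdot2^i$. Therefore
$\Phi(|\chi_n'(r)|/4)\le\Phi(0)+\sum_{i\in I}\Phi(2^i)1_{[0,\rho_i)}(r)$, and
\begin{equation}\label{cut}
 \sup_n\int_{\{z\in\R^k:\,\|z\|\le2\}}\Phi\big(|\chi_n'(\|z\|)|/4\big)\,dz<\infty .
\end{equation}
Fix a smooth nondecreasing function $\vartheta$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. For $T\in[n,n+1]$, put $\chi_T\rav(1-\vartheta(T-n))\chi_n+\vartheta(T-n)\chi_{n+1}$.

\medskip\noindent{\bf Examples for (a) and (b).}
In case (a) we have $m\ge2$; take $k=m-1$ and write $x=(z,s)\in\R^k\times\R$. In case (b), take $k=m$, write $x=z$, and read $s$ as $0$. Let $z_*\in\R^k$ be a unit vector and $r\rav\|z-z_*/T\|$. Define $G(T,x)\rav0$ for $T\le1$ and
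\[
 G(T,x)\rav\frac{\vartheta(T-1)}9\Big[\int_0^r(1-\chi_T(r'))\,dr'+(s-1)\chi_T(r)\Big]\qquad(T\ge1).
\]
The function $G$ is smooth, because $\chi_T=1$ near $0$, locally uniformly in $T$. Consider the problem
\[
 \int_0^\infty\frac{\partial G}{\partial t}(t,x)\,dt\to\min,\qquad
 \dot x=u\,1_{[0,1]}(t),\quad\|u\|\le1,\quad x(0)=0 .
\]
The cost of a process up to time $T\ge1$ is $G(T,x(1))$. For each fixed $z$, including $z=0$, we have $r>2^{-\lfloor T\rfloor}$ for large $T$. Hence $G(T,x)\to\|z\|/9\ge0$. So all cost integrals converge, the zero process is overtaking optimal, and $\tJ(\xi;T)=G(T,\xi)$.

For $T\ge2$ and $x\in\Xi$,
\begin{equation}\label{grad}
 9\Big\|\frac{\partial G}{\partial z}\Big\|=1-\chi_T(r)+(1-s)|\chi_T'(r)|,
 \qquad\text{and, in case (a),}\quad 9\frac{\partial G}{\partial s}=\chi_T(r).
\end{equation}
For $T\in[1,2]$ the right-hand sides are multiplied by $\vartheta(T-1)\le1$. Thus, for $T\in[n,n+1]$,
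\[
 \|\nabla G\|\le\frac{1+2|\chi_T'(r)|}9\le\max\Big\{1,\frac{|\chi_n'(r)|}4,\frac{|\chi_{n+1}'(r)|}4\Big\},
\]
and the integral bound follows from \eqref{cut}.

On $[0,1]$ we have $H=\psi u$. So \eqref{adj}--\eqref{max} force $\psi(0)=0$, and hence $\lambda>0$. A limiting solution therefore requires $\nabla G(T_i,\xi_i)\to0$ for some $\xi_i\to0$ and $T_i\to\infty$. In case (a) this is impossible, since the two quantities in \eqref{grad} have sum at least $1$. In case (b) it forces $\chi_{T_i}(r)\to1$ at the points $\xi_i$. Then $G(T_i,\xi_i)\to-1/9$, whereas $G(T_i,0)\to0$. So no solution is exact limiting.

\medskip\noindent{\bf Example for (c).}
Choose $\eps_i\downarrow0$ with $\sum_{i\ge1}(1+\Phi(i))\eps_i<\infty$, and put
\[
 \gamma(v)\rav\int_0^v\sum_{i\ge1}\big(1-\vartheta(r/\eps_i)\big)\,dr\qquad(v\ge0).
\]
This function is continuous, concave, nondecreasing, and smooth for $v>0$. Also $\gamma(v)/v\to\infty$ as $v\downarrow0$. Since $\gamma'\le i$ on $[\eps_{i+1},\infty)$, we have $\int_0^1\Phi(\gamma'(v))\,dv<\infty$. Let $G(T,x)\rav\vartheta(T-1)\gamma\big((x_1^2+T^{-2})^{1/2}\big)$, with $G=0$ for $T\le1$. Take
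\[
 U=[0,1],\qquad f=(u\,1_{[0,1]}(t),0,\dots,0),\qquad f_0=\frac{\partial G}{\partial t}(t,x)-\gamma(u)1_{[0,1]}(t).
\]
The cost of a process converges to $\gamma(\int_0^1u\,dt)-\int_0^1\gamma(u)\,dt$. By Jensen's inequality this is nonnegative, so the zero process is overtaking optimal. The integral bound follows from $\|\nabla\tJ(x;T)\|\le\gamma'(|x_1|)$. Finally, \eqref{max} gives $\psi_1(0)v+\lambda\gamma(v)\le0$ for all $v\in[0,1]$, whence $\lambda=0$. Theorem~\ref{T3} is proved. \bo

\section{Proofs of the theorems}\label{proofs}

We may assume that $\tx(0)=0$ and $l(0)=0$. Write $g_n\rav g(\cdot;t_n)$, and let $B_j$ be the closed ball bounded by $S_j$.

\medskip\noindent{\bf Reduction to finite dimensions.}
For an admissible process $(x,u)$, define $\xi(t)\in\X$ and $\xi^0(t)\in\R$ by
\[
 x(t)=\ty(\xi(t);t),\qquad \int_0^tf_0(s,x(s),u(s))\,ds=\xi^0(t)+\tJ(\xi(t);t).
\]
By Gronwall's inequality, $\xi$ is locally absolutely continuous. Let $\varphi(t,\xi)$ be either $f(t,\ty(\xi;t),\tu(t))$ or $f_0(t,\ty(\xi;t),\tu(t))$. Fubini's theorem gives
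\[
 \int_0^t\varphi(s,\xi(t))\,ds=\int_0^t\Big[\varphi(s,\xi(s))+\int_0^s\frac{\partial\varphi}{\partial\xi}(s',\xi(s))\,ds'\;\dot\xi(s)\Big]ds .
\]
Consequently $(\xi,\xi^0)$ starts at $(x(0),0)$ and solves $\dot\xi=F(t,\xi,u(t))$, $\dot\xi^0=F_0(t,\xi,u(t))$, where
\begin{align*}
 F(t,\xi,v)&\rav A^{-1}(\xi;t)\big[f(t,\ty(\xi;t),v)-f(t,\ty(\xi;t),\tu(t))\big],\\
 F_0(t,\xi,v)&\rav f_0(t,\ty(\xi;t),v)-f_0(t,\ty(\xi;t),\tu(t))-\nabla\tJ(\xi;t)F(t,\xi,v).
\end{align*}
Both functions vanish for $v=\tu(t)$. If $u=\tu$ after a time $\theta$, then $(\xi,\xi^0)$ is constant after $\theta$, and overtaking optimality yields
\begin{equation}\label{opt0}
 l(x(0))+\xi^0(\theta)+J_*(\xi(\theta))\ge0 .
\end{equation}
By \eqref{cauchy}, every solution of \eqref{adj} satisfies
\begin{multline}\label{dH}
 \psi(0)F(t,0,v)-\lambda F_0(t,0,v)\\
 =H(\tx(t),\psi(t),v,\lambda,t)-H(\tx(t),\psi(t),\tu(t),\lambda,t).
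\end{multline}

The maps $\ty$, $A^{-1}$, and $\nabla\tJ$ are bounded and Lipschitz in $\xi$ on the unit ball, uniformly on bounded time intervals, again by Gronwall's inequality. So for each $u\in\UU$ some locally summable $L_u:\T\to[0,\infty]$ is a bound and a Lipschitz constant for $(F,F_0)(t,\cdot,u(t))$ on this ball. Put $D_u(t)\rav(F,F_0)(t,0,u(t))$.

Call $(u,M,\tau)$ a \emph{needle} if $u\in\UU$, the set $M\subset\T$ is compact, $D_u|_M$ is continuous, $L_u$ is bounded on $M$, and $|M\cap[\tau,\tau+\eps]|>0$ for all $\eps>0$. The last requirement holds for almost all $\tau\in M$. By Lusin's theorem, for each $u\in\UU$, almost every $\tau\in\T$ occurs in some needle $(u,M,\tau)$.

Take needles $(u_i,M_i,\tau_i)$, $i=1,\dots,\kappa$, and write $(d_i,e_i)\rav D_{u_i}(\tau_i)$. A pair $(\zeta,\lambda)\in\X^*\times[0,\infty)$ is \emph{normalized} if $\|\zeta\|+\lambda=1$. A normalized pair is a \emph{multiplier} for these needles if
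\[
 \zeta\in\lambda\,\partial l(0)+N^\CC(0),\qquad \zeta d_i-\lambda e_i\le0\quad(i=1,\dots,\kappa).
\]
For $q\in\X^*$, put $[q]\rav(-q,1)/(1+\|q\|)$. Such pairs are dense in the set of normalized pairs. In Lemmas~\ref{L1}--\ref{L3} the needles are fixed and $\tau_1<\dots<\tau_\kappa$.

\begin{lemma}\label{L1}
There are $\delta>0$ and a Lipschitz map $(X,Y)$ from
$Q\rav\{w=(b,\alpha):\|b\|\le\delta,\ \alpha\in[0,\delta]^\kappa\}$ to $\X\times\R$ such that:

{\rm(i)} $(X,Y)(b,0)=(b,0)$;

{\rm(ii)} $l(b)+Y(w)+J_*(X(w))\ge0$ whenever $b\in\CC$;

{\rm(iii)} the Lipschitz constant of $(X,Y)(w)-(b,0)-\sum_i\alpha_i(d_i,e_i)$ on $\{w\in Q:\|w\|\le\rho\}$ tends to $0$ as $\rho\downarrow0$.
\end{lemma}

{\em Proof.} Intersecting the sets $M_i$ with short intervals $[\tau_i,\tau_i+\eps]$, we may assume that they lie in disjoint intervals of this form. For $0\le s\le|M_i|$, let
\[
 \sigma_i(s)\rav\min\{t\ge\tau_i:|M_i\cap[\tau_i,t]|\ge s\}.
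\]
Then $\sigma_i(s)\in M_i$, and $\sigma_i(s)\to\tau_i$ as $s\downarrow0$. Moreover, $\sigma_i$ carries Lebesgue measure on $[0,a]$ to Lebesgue measure on $M_i\cap[\tau_i,\sigma_i(a)]$.

Start at $b$, use $u_i$ on $M_i\cap[\tau_i,\sigma_i(\alpha_i)]$, and use $\tu$ elsewhere. Let $(X,Y)(w)$ be the final value of $\omega\rav(\xi,\xi^0)$. For small $\delta$, the point $\xi(t)$ stays in the unit ball. Property (i) is clear, and (ii) is \eqref{opt0}.

The value $(X,Y)(w)$ is obtained from $(b,0)$ by applying successively the maps $P_i(\alpha_i,\cdot)$, where
\begin{gather*}
 P_i(a,\omega)=\omega+\int_0^aV_i(s,P_i(s,\omega))\,ds,\\
 V_i(s,\omega)\rav(F,F_0)\big(\sigma_i(s),\xi,u_i(\sigma_i(s))\big).
\end{gather*}
Near the origin, $V_i$ is bounded and is Lipschitz in $\omega$ with a constant $L$. Also $V_i(s,\omega)\to(d_i,e_i)$ as $(s,\omega)\to0$. Hence $P_i(a,\omega)-\omega-a(d_i,e_i)$ has Lipschitz constant at most $e^{La}-1$ in $\omega$, and its Lipschitz constant in $a$ tends to $0$ as the neighborhood of the origin shrinks. Composing these maps gives (iii). \bo

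Let $W\rav\{(b,\alpha)\in Q:b\in\CC\}$, a compact set, and let $c(w)\rav l(b)+Y(w)$. Since $J_*(0)=0$, property (ii) gives
\begin{equation}\label{fiber}
 w\in W,\ X(w)=0\quad\Longrightarrow\quad c(w)\ge0 .
\end{equation}

\begin{lemma}\label{L2}
Let $K_j>0$ and $\eta_j\in\X$. Suppose that $w_j$ minimizes $c(w)+\|w\|^2+K_j\|X(w)-\eta_j\|^2$ on $W$ and that $w_j\to0$. Put $q_j\rav2K_j(X(w_j)-\eta_j)^\top$. Then every partial limit of $[q_j]$ is a multiplier.
\end{lemma}

{\em Proof.} Let $(\zeta_j,\lambda_j)\rav[q_j]$. For fixed $j$, the increment of the last term of the minimized function is $q_j(X(w)-X(w_j))+O(\|w-w_j\|^2)$. Multiply the function by $\lambda_j$ and use (iii), $w_j\to0$, and $\|\zeta_j\|+\lambda_j=1$. We find $\eps_j\to0$ such that $w_j$ is a local minimizer on $W$ of
\[
 \lambda_jl(b)-\zeta_jb+\sum_i\alpha_i(\lambda_je_i-\zeta_jd_i)+\eps_j\|w-w_j\| .
\]
For large $j$ the constraints $\|b\|\le\delta$ and $\alpha_i\le\delta$ are inactive. Increasing $\alpha_i$ gives $\zeta_jd_i-\lambda_je_i\le\eps_j$. Varying $b$ shows that $\zeta_j$ is within $\eps_j$ of $\lambda_j\partial l(b_j)+N^\CC(b_j)$, where $b_j$ is the first component of $w_j$. We pass to the limit using the local boundedness of $\partial l$ and the closedness of the graphs. \bo

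The next lemma is the main step. It does not assume that the functions $h_n$ have any limit near the origin, and they may have narrow wells of fixed depth there.

\begin{lemma}\label{L3}
Let $h_n\in C^1(\X)$, $h_n(0)=0$, and $\mu\rav\liminf_{n\to\infty,\,\eta\to0}h_n(\eta)>-\infty$. Suppose that
\begin{equation}\label{barrier}
 c(w)+\liminf_{n\to\infty,\ S_j\ni\eta\to X(w)}h_n(\eta)\ge0
\end{equation}
for all $j$ and all $w\in W$ with $X(w)\in S_j$. Then there are $\eta_j\to0$ and $n_j\to\infty$ such that $h_{n_j}(\eta_j)\to\mu$ and every partial limit of $[\nabla h_{n_j}(\eta_j)]$ is a multiplier.
\end{lemma}

{\em Proof.} Put $\mu_j\rav\liminf_n\min_{B_j}h_n$. Then $\mu_j\uparrow\mu\le0$. We consider only those $j$ for which $\mu_j$ is finite, and first fix one of them.

By the definition of $\mu$, for every natural $K$ there are $n(K)\ge K$ and $\eta\in B_j$ with $h_{n(K)}(\eta)+K\|\eta\|^2\le\mu+1/K$. Let $(w^K,\eta^K)$ minimize
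\[
 \Psi_K(w,\eta)\rav c(w)+\|w\|^2+h_{n(K)}(\eta)+K\|X(w)-\eta\|^2
\]
on $W\times B_j$. Comparison with $w=0$ and the point $\eta$ just chosen gives
\begin{equation}\label{upper}
 \Psi_K(w^K,\eta^K)\le\mu+1/K .
\end{equation}
The function $c$ is bounded on $W$, and $\liminf_Kh_{n(K)}(\eta^K)\ge\mu_j$. Hence $X(w^K)-\eta^K\to0$ as $K\to\infty$.

Suppose that $\eta^K\in S_j$ for infinitely many $K$, and let $\bar w$ be a partial limit of the corresponding $w^K$. Then $X(\bar w)\in S_j$. By \eqref{barrier} and \eqref{upper}, $\|\bar w\|^2\le\mu\le0$. This is impossible, because $X(0)=0\notin S_j$.

We can therefore choose $K=K_j\ge j$ so that the corresponding $w_j$, $\eta_j$, and $n_j$ satisfy
\[
 \|\eta_j\|<r_j,\qquad\|X(w_j)-\eta_j\|\le1/j,\qquad h_{n_j}(\eta_j)\ge\mu_j-1/j .
\]
Now let $j\to\infty$. We have $X(w_j)\to0$ and, by \eqref{upper},
\[
 c(w_j)+\|w_j\|^2\le\mu-\mu_j+2/j\to0 .
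\]
By \eqref{fiber}, every partial limit of $w_j$ is $0$. Thus $w_j\to0$ and $c(w_j)\to0$. Together with \eqref{upper} and the lower bound on $h_{n_j}(\eta_j)$, this gives $h_{n_j}(\eta_j)\to\mu$. Since $\eta_j$ is interior to $B_j$, minimality in $\eta$ yields $\nabla h_{n_j}(\eta_j)=2K_j(X(w_j)-\eta_j)^\top$. It remains to apply Lemma~\ref{L2}. \bo

{\em Proof of Theorem~\ref{T1}.}
Let $\Lambda$ be the set of all limits of $[\nabla g_{n_i}(\xi_i)]$ with $\xi_i\to0$ and $n_i\to\infty$. Define $\Lambda_0$ in the same way, with the additional requirement $g_{n_i}(\xi_i)\to0$. Both sets are nonempty (take $\xi_i=0$) and, by a diagonal argument, compact.

{\em Step 1.} Fix finitely many needles with distinct times. We show that $\Lambda$ in part (a), and $\Lambda_0$ in part (b), contains a multiplier.

Equicontinuity on the spheres implies \eqref{lsc}, and \eqref{lsc} with Lemma~\ref{L1}(ii) implies \eqref{barrier} for $h_n=g_n$. In part (b) we have $\mu=0$, so Lemma~\ref{L3} proves the claim. It also proves the claim in part (a) if $\mu>-\infty$. It remains to treat part (a) when $\mu=-\infty$, that is, when
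\[
 \liminf_{n\to\infty}\min_{B_j}g_n=-\infty\qquad\forall j .
\]

{\em Case 1: $\inf_n\min_{S_j}g_n>-\infty$ for infinitely many $j$.}
Let $q\in\X^*$. For each such $j$ there is $n\ge j$ with
\[
 \min_{B_j}g_n<\min_{S_j}g_n-2\|q\|r_j .
\]
Then $g_n(\xi)-q\xi$ attains its minimum over $B_j$ at an interior point, where $\nabla g_n=q$. Thus $[q]\in\Lambda$ for all $q$, and $\Lambda$ contains every normalized pair. At least one multiplier exists, by Lemma~\ref{L3} applied to $h_n(\eta)=n\|\eta\|^2$. So the claim holds.

{\em Case 2: $\inf_n\min_{S_j}g_n=-\infty$ for all large $j$.}
By equicontinuity and compactness, the oscillation of $g_n$ on each connected component of $S_j$ is bounded uniformly in $n$. Hence $J_*\equiv-\infty$ on some component $S_j'$ of $S_j$. By Lemma~\ref{L1}(ii), $X(W)$ does not meet $S_j'$. By Lemma~\ref{L1}(i), neither does $\CC$, once $r_j\le\delta$. The set $Z\rav X(\{0\}\times[0,\delta]^\kappa)$ is connected, contains $0$, and misses all these $S_j'$.

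Let $m\ge2$. Then $S_j'=S_j$, so $Z=\{0\}$. By \eqref{fiber} and Lemma~\ref{L1}(iii), $d_i=0$ and $e_i\ge0$ for all $i$. Any $\zeta\in\X^*$ attains its maximum over $\CC\cap B_j$ at a point interior to $B_j$, and is normal to $\CC$ at this point. Letting $j\to\infty$, we get $N^\CC(0)=\X^*$. Hence every normalized pair is a multiplier, and the claim follows from $\Lambda\ne\varnothing$.

Let $m=1$. After a reflection, we may assume that $S_j'=\{r_j\}$ for infinitely many $j$, with $\liminf_ng_n(r_j)=-\infty$. For these $j$, the mean value theorem gives $n\ge j$ and $\xi\in(0,r_j)$ with $g_n'(\xi)\le-j$. Thus $(1,0)\in\Lambda$. Next, $Z\subset(-\infty,0]$, so $d_i\le0$. Finally, the largest point of $\CC\cap B_j$ lies in $[0,r_j)$, and $1$ is normal to $\CC$ there. So $1\in N^\CC(0)$, and $(1,0)$ is a multiplier.

{\em Step 2.} The claim of Step 1 remains true when some of the times coincide. Indeed, the times $\tau_i$ can be approximated by distinct times $\tau_i'\in M_i$ for which the $(u_i,M_i,\tau_i')$ are needles. We then pass to the limit, using the continuity of $D_{u_i}|_{M_i}$ and the compactness of $\Lambda$ or $\Lambda_0$.

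The multipliers for each finite family form a closed set. By the finite intersection property, some $(\zeta,\lambda)$ in $\Lambda$ (respectively, in $\Lambda_0$) is a multiplier for all needles at once. Let $\psi$ solve \eqref{adj} with $\psi(0)=\zeta$. Then \eqref{left} holds. Taking $\lambda_i=(1+\|\nabla g_{n_i}(\xi_i)\|)^{-1}$ shows that $(\psi,\lambda)$ is limiting (respectively, exact limiting) along $(t_n)$. By \eqref{dH}, for every $u\in\UU$,
\begin{equation}\label{ae}
 H(\tx(t),\psi(t),u(t),\lambda,t)\le H(\tx(t),\psi(t),\tu(t),\lambda,t)\quad\text{for almost all }t.
\end{equation}

For natural $R$, consider the Borel set of all $(t,v)\in\T\times U$ with $\|v\|\le R$ for which the difference \eqref{dH} is positive. Its projection to $\T$ is Lebesgue measurable and carries a Lebesgue measurable selector, by the Jankov--von Neumann theorem \cite[Theorems 18.1, 21.10]{Kec}. Extended by $\tu$, this selector is a control in $\UU$. By \eqref{ae}, the projection has measure zero. Since $R$ is arbitrary, \eqref{max} holds. \bo

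{\em Proof of Theorem~\ref{T2}.}
We first derive the form of Calder\'on's estimate \cite{Cal} that we need. Let $k\ge1$ and let $(C_k)$ hold. Let $h$ be a $C^1$ function on a closed ball $B\subset\R^k$ of radius $\rho$, with mean value $h_B$, and let $\int_B\Phi(\|\nabla h\|)\le\mathcal E$. We use the standard inequalities
\[
 |h(x)-h_B|\le C\int_B\frac{\|\nabla h(z)\|}{\|x-z\|^{k-1}}\,dz,\qquad
 \int_E\frac{dz}{\|x-z\|^{k-1}}\le C|E|^{1/k},
\]
valid for $x\in B$ and measurable $E$, with constants depending only on $k$ \cite[Section~7.8]{GT}. Split $B$ into the set $\{\|\nabla h\|\le2^N\}$ and the sets $E_i\rav\{2^i<\|\nabla h\|\le2^{i+1}\}$, $i\ge N$. Since $\sum_i\Phi(2^i)|E_i|\le\mathcal E$, H\"older's inequality gives
\[
 \mathop{\rm osc}_Bh\le C'\Big(2^N\rho+\sum_{i\ge N}2^i|E_i|^{1/k}\Big)\le C'\big(2^N\rho+\mathcal E^{1/k}\beta_N\big).
\]
Here $\beta_N\rav(\sum_{i\ge N}a_i)^{(k-1)/k}$ for $k\ge2$, and $\beta_N\rav\sup_{i\ge N}2^i/\Phi(2^i)$ for $k=1$. In both cases $\beta_N\to0$.

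Choosing first $N$ and then $\rho$, we see that a family of $C^1$ functions on an open subset of $\R^k$ with bounded integrals $\int\Phi(\|\nabla h\|)$ is equicontinuous at every point. The same holds on a $k$-dimensional sphere. To see this, use smooth local parametrizations that are $1$-Lipschitz and whose Jacobians are bounded away from zero.

In part (b), take $k=m$. The functions $g_n$ are equicontinuous at every point of $\Xi$, and $g_n(0)=0$. So Theorem~\ref{T1}(b) applies with any shrinking spheres in $\Xi$.

In part (a) with $m=1$, the spheres are finite sets, and the assumption of Theorem~\ref{T1}(a) holds automatically. Let $m\ge2$, and let $\Xi$ contain the ball of radius $R$ centered at $0$. By \eqref{int}, polar coordinates, and Fatou's lemma, along every subsequence of $(t_n)$ we have
\[
 \liminf_{n\to\infty}\int_{\|\xi\|=r}\Phi(\|\nabla g_n(\xi)\|)\,dS(\xi)<\infty\quad\text{for almost all }r\in(0,R).
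\]
Thus we can choose inductively radii $0<r_{j+1}<r_j/2$ and nested subsequences such that the integrals over $S_j$ are bounded along the $j$th subsequence. Along the diagonal subsequence they are bounded for each $j$. The tangential gradient is no longer than the full one, so the estimate above with $k=m-1$ makes this subsequence of $(g_n)$ equicontinuous on each $S_j$. Theorem~\ref{T1}(a) gives a solution that is limiting along this subsequence, and hence along $(t_n)$. \bo

\end{document}
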